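# Weak state synchronization with adaptive protocols on signed networks: admissible gain laws and exact angle margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical stabilizable linear agents with full-state coupling over a fixed directed network whose weights may be negative. Each agent uses the gain $\kappa(\rho_i)$, where $\rho_i$ is the energy of its own feedback signal and $\kappa$ is continuous, nondecreasing and unbounded. We determine exactly which laws $\kappa$ achieve weak synchronization on every network with a semistable Laplacian. The logarithm does, and no power does. For each power law and each number $N\ge2$ of agents, with a leader allowed, we find the exact worst-case margin in terms of an angle of the Laplacian. For the linear law of Stoorvogel, Saberi, Liu and Yeasmin, this margin is asymptotic to $4\cdot3^{-3/4}N^{-1/4}$. Arbitrarily close above it, there are networks on which the protocol has a finite escape time.

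## I. Introduction

Adaptive protocols allow a multi-agent system (MAS) to synchronize without bounds on the Laplacian spectrum. For directed graphs with a spanning tree this goes back to work such as [2]. Stoorvogel, Saberi, Liu and Yeasmin [1] recently dropped the spanning tree. In their protocol, the gain of an agent equals the energy accumulated by its feedback signal. They show that all exchanged signals tend to zero on every graph with nonnegative weights, a property called network stability or weak synchronization.

The sign of the weights is thus the one piece of network knowledge that remains. A negative weight, caused for instance by a polarity fault, need not harm a linear protocol. With a large gain common to all agents, it suffices that the Laplacian be semistable. By the theorem of Byrnes and Willems [3], a spectral condition also suffices for tuning one common gain adaptively. That tuning, however, uses the measurements of all agents.

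Locally tuned gains are unequal, and unequal gains can destabilize a matrix with a favorable spectrum however large they are. Sun, Rantzer, Li and Robertsson [4], the closest earlier work we know, give such an example. They then prove convergence of local adaptation for H-matrices with positive diagonal. Their proof and those in [1], [2] rely on diagonal dominance or on a diagonal Lyapunov matrix, so the ratios between the gains play no role. Other treatments of signed networks add self-loops [5], or use feedforward compensation for passive agents on balanced graphs [6].

We ask how unequal the adaptation itself can make the gains, and which networks can exploit this. We give two answers.

First, a gain law works on all semistable networks if and only if it is nearly constant on arbitrarily long intervals of the logarithmic scale. In particular, replacing $\rho_i$ by $\log(1+\rho_i)$ in the feedback of [1] gives a protocol for all such networks, with no additional state or communication.

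Second, a power law, including the unmodified protocol of [1], works whenever an angle of the network is below an explicit threshold. The networks covered include ones that some constant positive gains destabilize. With a leader allowed, the threshold is optimal for every $N\ge2$ and every exponent, and it does not depend on the agent model.

Some ingredients are borrowed. Comparing an adaptive loop with a fixed stabilizing loop while the gain barely changes is an idea from Mårtensson's universal stabilizer [7]. Our condition on $\kappa$ is the negation of *positive increase* in the theory of regular variation [8]. The angle between a vector and its image under a positive matrix, which underlies the threshold, comes from Gustafson's operator trigonometry [9].

## II. Communication network and graph

The network has nodes $1,\dots,N$ and a leader $0$ that receives no information. The edge from $j$ to $i$ has a constant weight $a_{ij}\in\mathbb R$, with $a_{ii}=0$. The Laplacian $L=[\ell_{ij}]\in\mathbb R^{N\times N}$ is given by
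$$
\ell_{ii}=\sum_{j=0}^N a_{ij},\qquad \ell_{ij}=-a_{ij}\quad(i\ne j).
$$
Leaderless networks are those with all $a_{i0}=0$. With a leader, every real matrix occurs as $L$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm.

We call $L$ **semistable** if its nonzero eigenvalues have positive real part and its zero eigenvalue, if present, is semisimple. Equivalently, $-L$ restricted to $\operatorname{Im}L$ is Hurwitz. Networks with nonnegative weights are semistable whatever their connectivity.

The **angle** $\phi(L)\in[0,\pi/2)$ of a semistable $L\neq0$ is defined by
$$
\frac1{\cos\phi(L)}=\sup_{\omega\in\mathbb R\setminus\{0\}}\big\|L(\mathrm i\omega I+L)^{-1}\big\|. \tag{1}
$$
The right-hand side is the peak complementary sensitivity of a network of single integrators. It is finite and at least $1$, because the matrix tends to the projection onto $\operatorname{Im}L$ along $\operatorname{Ker}L$ as $\omega\to0$. We set $\phi(0)=0$ and omit this trivial case from the proofs.

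The angle is unchanged when $L$ is multiplied by a positive number. For normal $L$ it is the largest value of $|\arg\lambda|$ over the nonzero eigenvalues. In particular, it is zero for undirected semistable networks.

## III. Weak synchronization of MAS

The agents, the leader and the network signals are
$$
\dot x_i=Ax_i+Bu_i,\qquad \dot x_0=Ax_0,\qquad \zeta_i=\sum_{j=0}^N a_{ij}(x_i-x_j),
$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Stacking the vectors over $i=1,\dots,N$ gives $\zeta=(L\otimes I)(x-\mathbf 1\otimes x_0)$, and therefore
$$
\dot\zeta=(I\otimes A)\zeta+(L\otimes B)u,\qquad \zeta\in\operatorname{Im}L\otimes\mathbb R^n. \tag{2}
$$
Every solution of (2) comes from a solution of the agent equations, so we work with (2).

**Definition 1.** A protocol achieves **network stability** on $L$ if every maximal closed-loop solution exists on $[0,\infty)$ and satisfies $\zeta(t)\to0$.

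This is the notion used in [1]. It says that $x-\mathbf 1\otimes x_0$ approaches $\operatorname{Ker}L\otimes\mathbb R^n$. If $L$ is nonsingular, all agents track the leader. If $\operatorname{Ker}L=\operatorname{span}\{\mathbf 1\}$, it is ordinary state synchronization.

For single integrators with $u_i=-k\zeta_i$ and $k>0$, network stability holds exactly when $L$ is semistable. The semistable networks are therefore the natural benchmark for an adaptive protocol.

## IV. Problem formulation

**Assumption 1.** The pair $(A,B)$ is stabilizable and $B\ne0$.

A **gain law** is a continuous, nondecreasing, unbounded function $\kappa:[0,\infty)\to[0,\infty)$. Each gain law defines a protocol, given in (4) below, which uses no knowledge of the network.

**Problem 1.** Find all gain laws that achieve network stability for every $N$ and every semistable $L$.

**Problem 2.** For $\kappa(s)=s^\alpha$ and given $N$, find the largest $\Phi$ such that network stability holds for every semistable $L\in\mathbb R^{N\times N}$ with $\phi(L)<\Phi$.

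## V. Protocol design for signed networks

> **Step 1. Riccati equation.** Let $P>0$ solve
> $$A^{T}P+PA-PBB^{T}P+I=0. \tag{3}$$
>
> **Step 2. Protocol.** Choose a gain law $\kappa$. With $r_i=B^{T}P\zeta_i$ and arbitrary $\rho_i(0)\ge0$, set
> $$\dot\rho_i=|r_i|^2,\qquad u_i=-\kappa(\rho_i)\,r_i. \tag{4}$$

The protocol of [1] is the case $\kappa(s)=s$. Solutions exist because the right-hand side is continuous. Uniqueness will not be needed.

**Theorem 1.** *Let Assumption 1 hold and let $\kappa$ be a gain law. Protocol (4) achieves network stability for every $N$ and every semistable $L$ if and only if*
$$
\liminf_{s\to\infty}\frac{\kappa(\lambda s)}{\kappa(s)}=1\qquad\text{for every }\lambda>1. \tag{5}
$$
*If (5) holds, all $\rho_i$ remain bounded on these networks. If (5) fails, there is a nonsingular semistable $L\in\mathbb R^{2\times2}$ and a solution with $\rho(0)=0$ for which $\zeta$ is unbounded.*

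Condition (5) holds for $\log(1+s)$ and fails for every power $s^\alpha$ with $\alpha>0$. For such a power and $N\ge2$, define $\Phi_N(\alpha)\in(0,\pi/2)$ by
$$
\sin\Phi_N(\alpha)=\min_{q\in[0,\infty)^N\setminus\{0\}}\ \frac{\sum_i q_i^{1+\alpha}}{\big(\sum_i q_i\big)^{1/2}\big(\sum_i q_i^{1+2\alpha}\big)^{1/2}}. \tag{6}
$$
By homogeneity, the minimum is attained and positive. It is below $1$ because the Cauchy–Schwarz inequality is strict when $q$ has two different positive entries.

**Theorem 2.** *Let Assumption 1 hold, let $N\ge2$, and let $\kappa(s)=s^\alpha$ with $\alpha>0$.*

*(a) If $L\in\mathbb R^{N\times N}$ is semistable and $\phi(L)<\Phi_N(\alpha)$, then (4) achieves network stability and all $\rho_i$ remain bounded.*

*(b) For every $\varphi>\Phi_N(\alpha)$ there is an $L\in\mathbb R^{N\times N}$ with positive real eigenvalues and $\phi(L)<\varphi$ on which a solution with $\rho(0)=0$ has a finite escape time.*

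*(c) If $A$ is not Hurwitz, network stability fails on some singular semistable $L\in\mathbb R^{N\times N}$ with $\phi(L)=\Phi_N(\alpha)$.*

*(d) Let $\tau=\alpha/(1+\alpha)$. For fixed $\alpha$ and $N\to\infty$,*
$$
\Phi_N(\alpha)\sim\frac{2\,N^{-\tau/2}}{\sqrt{(1-\tau)^{1-\tau}(1+\tau)^{1+\tau}}}.
$$
*In particular, $\Phi_N(1)\sim4\cdot3^{-3/4}N^{-1/4}$. Also, $\Phi_2(1)=\arccos\frac13$.*

The margin is a worst-case quantity. Individual networks with a larger angle may still be stable, as all networks with nonnegative weights are for $\alpha=1$ by [1].

The proofs use three lemmas. The closed loop depends on $B$ only through $BB^T$, so we may assume that $B$ has full column rank. Then $G=B^TPB$ is positive definite. The first lemma concerns a single agent.

**Lemma 1.** *For $z\in\mathbb R^n$ put $y=B^TPz$ and $U(z)=y^TG^{-1}y$. There are a quadratic form $W\ge0$, vanishing exactly on $\operatorname{Im}B$, and a constant $C_0>0$ such that every solution of $\dot z=Az+Bw$ satisfies*
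$$
\dot W\le-|z|^2+C_0|y|^2, \tag{7}
$$
$$
\tfrac{d}{dt}(U-W)\ge2y^Tw-2C_0|y|^2,\qquad \tfrac{d}{dt}(U+W)\le2y^Tw+2C_0|y|^2. \tag{8}
$$

*Proof.* Let $\bar z=z-BG^{-1}y$. Then $B^TP\bar z=0$ and $\dot{\bar z}-Az\in\operatorname{Im}B$. By (3),
$$
\tfrac d{dt}\,\bar z^TP\bar z=2\bar z^TPAz=-|\bar z|^2+2\bar z^TPABG^{-1}y\le-\tfrac12|\bar z|^2+C_1|y|^2
$$
for some $C_1$. Since $|z|^2\le2|\bar z|^2+2\|BG^{-1}\|^2|y|^2$, the form $W=4\bar z^TP\bar z$ satisfies (7) for large $C_0$.

Next, $\dot U-2y^Tw=2y^TG^{-1}B^TPAz$. For large $C_0$ its absolute value is at most $|z|^2+C_0|y|^2$. Combining this with (7) gives (8). ∎

The second lemma takes the place of the diagonal Lyapunov matrix used in [1]. It shows that, up to a term of lower order in the gain, $\sin\phi(L)$ bounds the network's lack of passivity.

**Lemma 2.** *Let $L$ be semistable and $\sin\phi(L)<\sigma<1$. There are a quadratic form $V$, positive definite on $\operatorname{Im}L\otimes\mathbb R^n$, and a constant $C>0$ such that every solution of (2) satisfies*
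$$
\dot V\le-|\zeta|^2+C|r|^2+2r^Tu+2\sigma|r||u|, \tag{9}
$$
*where $r=(I\otimes B^TP)\zeta$.*

*Proof.* We use the bounded real lemma [10] in the following form. If $F$ is Hurwitz and $\sup_\omega\|(\mathrm i\omega I-F)^{-1}D\|<1/\beta$, there is a symmetric $X>0$ such that
$$
2\xi^TX(F\xi+Dw)\le|w|^2-\beta^2|\xi|^2\qquad\text{for all }\xi,w.
$$

Apply it on the Euclidean space $\operatorname{Im}L$, with $F=-L|_{\operatorname{Im}L}$, $D=L$ and $\beta=\sqrt{1-\sigma^2}<\cos\phi(L)$. The frequency condition holds by (1). Extend $X$ by zero on $(\operatorname{Im}L)^\perp$. Substituting $w=\xi+t\upsilon$ with $t>0$ and dividing by $t$ gives
$$
2\xi^TXL\upsilon\le2\xi^T\upsilon+t^{-1}\sigma^2|\xi|^2+t|\upsilon|^2 .
$$
Taking the infimum over $t$, we obtain
$$
\xi^TXL\upsilon\le\xi^T\upsilon+\sigma|\xi||\upsilon|\qquad(\xi\in\operatorname{Im}L,\ \upsilon\in\mathbb R^N). \tag{10}
$$
We have $r\in\operatorname{Im}L\otimes\mathbb R^m$. Summing (10) over the $m$ input coordinates and using Cauchy–Schwarz therefore yields
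$$
r^T(XL\otimes I)u\le r^Tu+\sigma|r||u| .
$$

Let $V_0=r^T(X\otimes G^{-1})r$. Since $\dot r=(I\otimes B^TPA)\zeta+(L\otimes G)u$, there is a constant $C_2>0$ with
$$
\dot V_0\le|\zeta|^2+C_2|r|^2+2r^Tu+2\sigma|r||u| .
$$
Each $\zeta_i$ satisfies an equation of the form in Lemma 1. By (7), the form $V=V_0+2\sum_iW(\zeta_i)$ satisfies (9).

Finally, $V=0$ forces $B^TP\zeta_i=0$ and $\zeta_i\in\operatorname{Im}B$ for all $i$, hence $\zeta=0$. ∎

Under protocol (4), the quantities $|r|^2$, $r^Tu$ and $|u|^2$ are all derivatives of functions of $\rho$. Define
$$
S_k=\sum_{i=1}^N\int_0^{\rho_i}\kappa(s)^k\,ds\quad(k=0,1,2),\qquad R=\max_i\rho_i,\qquad J(t)=\int_0^t|r||u|\,dt'.
$$
Then
$$
\dot S_0=|r|^2,\quad \dot S_1=-r^Tu,\quad \dot S_2=|u|^2,\quad \dot J=\sqrt{\dot S_0\dot S_2},\quad J\le\sqrt{S_0S_2}, \tag{11}
$$
where the last relation follows from Cauchy–Schwarz.

**Lemma 3.** *Let $L$ be semistable and let $\kappa$ be a gain law. Consider a maximal solution of (2), (4) on $[0,T)$.*

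*(i) If $R$ is bounded, then $T=\infty$ and $\zeta(t)\to0$.*

*(ii) If $R$ is unbounded and $\sin\phi(L)<\sigma<1$, then $S_1\le\sigma J$ on some interval $[t_1,T)$.*

*Proof.* Take $\sigma_0\in(\sin\phi(L),1)$, with $\sigma_0<\sigma$ in case (ii). Integrating (9) with this value gives
$$
V(t)+\int_0^t|\zeta|^2\,dt'+2S_1(t)\le c_0+CS_0(t)+2\sigma_0J(t), \tag{12}
$$
where $c_0=V(0)+2S_1(0)$.

In case (i), the right-hand side is bounded by (11). Hence $\zeta$ and $u$ are bounded, $T=\infty$, and $\zeta\in L_2$. By (2), $\dot\zeta$ is bounded, so Barbalat's lemma gives $\zeta\to0$.

In case (ii), $R\to\infty$ as $t\to T$, because $R$ is nondecreasing. We have $S_0\le NR$ and $S_1\ge\frac R2\kappa(R/2)$, so $c_0+CS_0=o(S_1)$. Then (12) gives $(1-o(1))S_1\le\sigma_0J$, which implies the claim. ∎

*Proof of Theorem 1.* **Sufficiency.** Assume (5) and let $L$ be semistable. By Lemma 3(i), it is enough to show that $R$ is bounded. Suppose it is not. Choose $\sigma$ and $\delta\in(0,1/N)$ such that
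$$
\sin\phi(L)<\sigma<(1-\delta)(1-N\delta).
$$
By (5), there are arbitrarily large $s$ with $\kappa(\delta s)\ge(1-\delta)\kappa(s)$. Since $R$ is continuous and unbounded, it takes such values along a sequence of times tending to $T$.

At these times, $S_2\le\kappa(R)^2S_0$, so $J\le\kappa(R)S_0$. Using $R\le S_0$, we also have
$$
S_1\ge\kappa(\delta R)\sum_i(\rho_i-\delta R)\ge(1-\delta)(1-N\delta)\,\kappa(R)S_0>\sigma J .
$$
This contradicts Lemma 3(ii).

**Necessity.** If (5) fails, there are $\lambda,\mu>1$ with $\kappa(\lambda s)\ge\mu\kappa(s)$ for all large $s$. By iteration, for each $K>0$ there is a $\nu>0$ such that
$$
K\kappa(\nu s)\le\kappa(s)\qquad\text{for all large }s. \tag{13}
$$
Let $c^2=\lambda_{\max}(G)/\lambda_{\min}(G)$, with $c>0$, and put
$$
K=\max\{2(3+c)(1+c),\ 2C_0(1+c^2)\}.
$$
Take $\nu$ from (13), set $\delta=\sqrt\nu/(1+c)$, and let
$$
L=\begin{pmatrix}-1&3/\delta\\-\delta&2\end{pmatrix}.
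$$
Its trace and determinant equal $1$, so it is nonsingular and semistable.

Put $z=\zeta_1-\zeta_2/\delta$ and $y=B^TPz$. Then $r_2=\delta(r_1-y)$, and
$$
\dot\zeta_1=A\zeta_1+B\big[\kappa(\rho_1)r_1-3\kappa(\rho_2)(r_1-y)\big],\qquad
\dot z=Az-\kappa(\rho_2)B(r_1-y).
$$
By (8), the function $Y=(U-W)(\zeta_1)-(U+W)(z)$ satisfies
$$
\dot Y\ge2\kappa(\rho_1)|r_1|^2-2\kappa(\rho_2)(3r_1-y)^T(r_1-y)-2C_0(|r_1|^2+|y|^2).
$$

Start with $\rho(0)=0$, $z(0)=0$ and a nonzero $\zeta_1(0)\in\operatorname{Im}B$. Then $Y(0)=U(\zeta_1(0))$ can be made as large as we wish. As long as $Y>0$, we have $U(z)\le U(\zeta_1)$, hence $|y|\le c|r_1|$. This gives $|r_2|^2\le\nu|r_1|^2$, so $\rho_2\le\nu\rho_1$ and
$$
\dot Y\ge h(\rho_1)\dot\rho_1,\qquad h(s)=2\kappa(s)-K\kappa(\nu s)-K .
$$

By (13), $h(s)\to\infty$. We can therefore choose $Y(0)$ so that $Y(0)+\int_0^sh\ge1+s$ for all $s\ge0$. Then $Y$ never reaches zero, and on the whole maximal interval
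$$
\dot\rho_1=|r_1|^2\ge\lambda_{\min}(G)\,Y\ge\lambda_{\min}(G)(1+\rho_1).
$$
If $\rho_1$ were bounded, then $\rho_2$ would be too, and the solution would exist for all time. This contradicts the last inequality. Hence $\rho_1$ is unbounded, and the same inequality shows that $r_1$ is unbounded. ∎

For power laws, the estimate $J\le\sqrt{S_0S_2}$ at a single time loses a factor $\sqrt{1+2\alpha}/(1+\alpha)$ in the sine of the margin. To obtain the exact margin, we use Lemma 3(ii) at all late times and compare growth exponents.

*Proof of Theorem 2.* Write $\Phi=\Phi_N(\alpha)$.

**(a)** By Lemma 3(i), it is enough to show that $R$ is bounded. Suppose it is not, and choose $\sigma$ with $\sin\phi(L)<\sigma<\sin\Phi$. For the power law, $S_k=\sum_i\rho_i^{1+k\alpha}/(1+k\alpha)$. Hence, as $t\to T$,
$$
\log S_k=(1+k\alpha)\log R+O(1). \tag{14}
$$
Taking $q=\rho$ in (6) gives
$$
(1+\alpha)S_1\ge\sin\Phi\,\sqrt{(1+2\alpha)S_0S_2}.
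$$
By Lemma 3(ii), $0<S_1\le\sigma J$ on some interval $[t_1,T)$. On that interval, (11) yields
$$
\frac{\dot J}{J}\le\sigma\frac{\sqrt{\dot S_0\dot S_2}}{S_1}
\le\frac{\sigma(1+\alpha)}{\sin\Phi}\sqrt{\frac{\dot S_0}{S_0}\cdot\frac{\dot S_2}{(1+2\alpha)S_2}}
\le\frac{\sigma(1+\alpha)}{2\sin\Phi}\left(\frac{\dot S_0}{S_0}+\frac{\dot S_2}{(1+2\alpha)S_2}\right).
$$
Integrating and using (14), we obtain
$$
\log J\le\frac{\sigma}{\sin\Phi}(1+\alpha)\log R+O(1).
$$
On the other hand, $J\ge S_1/\sigma$ gives $\log J\ge(1+\alpha)\log R+O(1)$. Since $\sigma<\sin\Phi$ and $R\to\infty$, these two bounds are incompatible.

**A family of networks for (b) and (c).** Let $q$ attain the minimum in (6). Define $f,d\in\mathbb R^N$ by $f_i=\sqrt{q_i}$ and $d_i=q_i^\alpha f_i$. Then $f^Td=|f||d|\sin\Phi$, so $f$ and $d$ are linearly independent.

For $\varepsilon\ge0$, let $v_\varepsilon=f+\varepsilon d$. Let $b_\varepsilon$ be the unique vector in $\operatorname{span}\{f,d\}$ with
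$$
b_\varepsilon^Tf=1+\varepsilon^2,\qquad b_\varepsilon^Td=-\varepsilon .
$$
Put $L_\varepsilon=\varepsilon^2I+v_\varepsilon b_\varepsilon^T$. Direct calculation gives
$$
b_\varepsilon^Tv_\varepsilon=1,\qquad L_\varepsilon d=-\varepsilon f. \tag{15}
$$
By Lemma 4 in the appendix, $L_\varepsilon$ is semistable with eigenvalues $\varepsilon^2$ and $1+\varepsilon^2$, and $1/\cos\phi(L_\varepsilon)\le|v_\varepsilon||b_\varepsilon|$.

Let $f_\perp$ be the component of $f$ orthogonal to $d$. Then $|f_\perp|=|f|\cos\Phi$ and $b_0=f_\perp/|f_\perp|^2$, so $|v_0||b_0|=1/\cos\Phi$. Continuity in $\varepsilon$ and the equality case of Lemma 4 give
$$
\limsup_{\varepsilon\to0}\phi(L_\varepsilon)\le\Phi,\qquad \phi(L_0)=\Phi. \tag{16}
$$

Now let $(z,E)$ be a maximal solution of
$$
\dot z=Az+\varepsilon E^\alpha By,\qquad \dot E=|y|^2,\qquad y=B^TPz,\qquad E(0)=0. \tag{17}
$$
Set $\zeta=f\otimes z$ and $\rho_i=q_iE$. Then $\dot\rho_i=|r_i|^2$, and the protocol produces $u=-E^\alpha d\otimes y$. By (15),
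$$
(L_\varepsilon\otimes B)u=\varepsilon E^\alpha f\otimes By .
$$
Moreover, $f\in\operatorname{Im}L_\varepsilon$ for every $\varepsilon\ge0$. Thus $(\zeta,\rho)$ solves (2), (4) on $L_\varepsilon$, with $\rho(0)=0$.

**(b)** By (16), we can choose $\varepsilon>0$ with $\phi(L_\varepsilon)<\varphi$. Take $z(0)\in\operatorname{Im}B$, so that $W(z(0))=0$. Integrating the first inequality in (8) along (17) gives
$$
U(z)\ge U(z(0))+\frac{2\varepsilon}{1+\alpha}E^{1+\alpha}-2C_0E .
$$
For $z(0)$ large enough, it follows that
$$
\dot E=|y|^2\ge\lambda_{\min}(G)\Big(1+\frac{\varepsilon}{1+\alpha}E^{1+\alpha}\Big).
$$
The maximal interval is therefore finite. The solution can be continued as long as $E$ is bounded, so $E$, and with it $|y|$, tends to infinity in finite time.

**(c)** Take $\varepsilon=0$. Then $\zeta(t)=f\otimes e^{At}z(0)$, which does not tend to zero for a suitable $z(0)$. By (16), $\phi(L_0)=\Phi$.

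**(d)** This follows from Lemma 5 in the appendix. ∎

**Remark 1 (leaderless networks).** The matrix $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)\otimes L_\varepsilon$ has zero row sums. It is orthogonally similar to $L_\varepsilon\oplus0$, so it has the same angle as $L_\varepsilon$. It carries the solution $(\zeta,-\zeta)$ with parameters $(\rho,\rho)$. The margin for leaderless networks of $2N$ agents therefore lies between $\Phi_{2N}(\alpha)$ and $\Phi_N(\alpha)$, and has the same order of decay.

**Remark 2 (the setting of [4]).** System (II) of [4] is $\dot r=Fr+Lu$, with $r\in\mathbb R^N$, $u_i=-k_ir_i$ and an arbitrary unknown matrix $F$. Suppose only that $-L$ is Hurwitz. By (10), $V=r^TXr$ satisfies (9) with $\zeta=r$. Lemma 3 and the sufficiency proof of Theorem 1 then apply unchanged. Taking $k_i=\log(1+\rho_i)$, we find that the local rule
$$
\dot k_i=e^{-k_i}r_i^2,\qquad k_i(0)\ge0,
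$$
gives $r\to0$ with bounded gains. For this rule, the H-matrix hypothesis of [4] can thus be replaced by the spectral hypothesis of the centralized theorem [3].

## VI. Numerical examples

Both examples have two agents and a leader, and can be checked by hand. By Theorem 2, the protocol of [1] is guaranteed to work on a semistable network of this size when the supremum in (1) is less than $3$.

### A. A network within the margin

Let
$$
L=\begin{pmatrix}-1&2\\-6&7\end{pmatrix}=4\Big(\tfrac14I+vb^T\Big),\qquad v=\begin{pmatrix}1\\3\end{pmatrix},\quad b=\frac12\begin{pmatrix}-1\\1\end{pmatrix}.
$$
Lemma 4 gives $1/\cos\phi(L)\le\sqrt5<3$. The protocol of [1] therefore synchronizes this network, for all agents satisfying Assumption 1 and all initial conditions with $\rho(0)\ge0$.

Since $\ell_{11}<0$, there is no diagonal Lyapunov matrix, and the hypothesis of [4] fails. For single integrators, constant gains with $k_1>7k_2$ are destabilizing, because $L\operatorname{diag}(k_1,k_2)$ then has negative trace. The adaptive protocol converges even when it starts from such gains.

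### B. A network outside the margin

Take single integrators, so that $A=0$ and $B=P=1$. Use the weights $a_{10}=19$, $a_{12}=-22$, $a_{20}=6$ and $a_{21}=1$. Then
$$
L=\begin{pmatrix}-3&22\\-1&7\end{pmatrix}
$$
has eigenvalues $2\pm\sqrt3$, so every common positive gain synchronizes the network. However, $L(8,1)^T=-(2,1)^T$, and the protocol of [1] has the solution
$$
\zeta(t)=\frac1{\cos t}\begin{pmatrix}2\\1\end{pmatrix},\qquad \rho(t)=\tan t\begin{pmatrix}4\\1\end{pmatrix}.
$$
It starts from zero gains and escapes at $t=\pi/2$. With $\kappa(s)=\log(1+s)$, Theorem 1 shows that every solution on the same network synchronizes.

## VII. Conclusion

On signed networks, the shape of the gain law decides whether an adaptive protocol is scale-free. The gain laws that work on all semistable networks are exactly those satisfying (5). A power law has the exact worst-case margin $\Phi_N(\alpha)$, which is positive for each $N$ and tends to zero as the network grows. These results concern fixed networks with noise-free full-state coupling, and they give no rate of convergence.

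## Appendix: Two auxiliary lemmas

**Lemma 4.** *Let $N\ge2$, let $v,b\in\mathbb R^N$ satisfy $b^Tv=1$, and let $\eta\ge0$. Then $L=\eta I+vb^T$ is semistable with eigenvalues $\eta$ and $1+\eta$, and*
$$
1/\cos\phi(L)\le|v||b|,
$$
*with equality if $\eta=0$.*

*Proof.* The matrix $\Pi=vb^T$ is a projection, so $L$ is diagonalizable with the stated eigenvalues. Dividing by $1+\eta$ leaves the angle unchanged. We may therefore take $L=\Pi+\ell(I-\Pi)$ with $\ell=\eta/(1+\eta)\in[0,1)$. For $s=\mathrm i\omega\ne0$,
$$
L(sI+L)^{-1}=\frac{\Pi+\theta(I-\Pi)}{s+1},\qquad \theta=\frac{\ell(s+1)}{s+\ell},
$$
and
$$
|\theta|^2+|1-\theta|^2=\frac{\ell^2+(\ell^2+(1-\ell)^2)\omega^2}{\ell^2+\omega^2}\le1 .
$$

In a suitable orthonormal basis, $\Pi=\left(\begin{smallmatrix}1&g\\0&0\end{smallmatrix}\right)\oplus0$ with $1+g^2=|v|^2|b|^2$. For $\xi\in\mathbb C^N$, Cauchy–Schwarz gives
$$
\begin{aligned}
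\big|(\Pi+\theta(I-\Pi))\xi\big|^2&=|\xi_1+g(1-\theta)\xi_2|^2+|\theta|^2\sum_{i\ge2}|\xi_i|^2\\
&\le(1+g^2)\big(|\xi_1|^2+|1-\theta|^2|\xi_2|^2\big)+|\theta|^2\sum_{i\ge2}|\xi_i|^2\\
&\le(1+g^2)|\xi|^2 .
\end{aligned}
$$
Since $|s+1|\ge1$, the bound follows. If $\eta=0$, then $\theta=0$ and the supremum in (1) equals $\|\Pi\|=|v||b|$. ∎

**Lemma 5.** *Fix $\alpha>0$ and let $\tau=\alpha/(1+\alpha)$. Then*
$$
\lim_{N\to\infty}\frac{N^{-\tau}}{\sin^2\Phi_N(\alpha)}=\tfrac14(1-\tau)^{1-\tau}(1+\tau)^{1+\tau}.
$$
*Moreover, $\sin^2\Phi_2(1)=8/9$.*

*Proof.* In (6), put $p_i=q_i^{1+\alpha}$ and normalize so that $\sum_ip_i=1$. Then
$$
\frac1{\sin^2\Phi_N(\alpha)}=\max_p\Big(\sum_ip_i^{1-\tau}\Big)\Big(\sum_ip_i^{1+\tau}\Big).
$$
Taking one entry equal to $\mu\in[0,1]$ and the others equal to $(1-\mu)/(N-1)$ gives the lower bound $(N-1)^\tau(1-\mu)^{1-\tau}\mu^{1+\tau}$.

For the upper bound, take any $p$ and let $\mu$ be the total mass of the entries larger than $N^{-1/2}$. There are at most $\sqrt N$ such entries. Concavity of $s\mapsto s^{1-\tau}$, applied to the small and large entries separately, gives
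$$
\sum_ip_i^{1-\tau}\le N^\tau\big((1-\mu)^{1-\tau}+N^{-\tau/2}\big).
$$
Each large entry is at most $\mu$ and each small entry is at most $N^{-1/2}$, so
$$
\sum_ip_i^{1+\tau}\le\mu^{1+\tau}+N^{-\tau/2}.
$$
The limit is therefore $\max_{\mu\in[0,1]}(1-\mu)^{1-\tau}\mu^{1+\tau}$. This maximum is attained at $\mu=(1+\tau)/2$ and has the stated value.

For $N=2$ and $\alpha=1$, the quotient in (6) equals $1$ if an entry of $q$ vanishes. Otherwise take $q=(1,t)$ and put $s=t+1/t\ge2$. The reciprocal of the squared quotient is
$$
\frac{(1+t)(1+t^3)}{(1+t^2)^2}=1+\frac1s-\frac2{s^2}.
$$
Its maximum is $9/8$, attained at $s=4$. ∎
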